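# A Cramér Theorem for Weakly Interacting Functions with Sub-exponential Differences

Claude

*Autonomous unpublished manuscript*

## Abstract

McDiarmid-type inequalities bound the tail of a function of independent variables from above. This paper computes the tail when the conditional versions of the function are uniformly sub-exponential. Let $\sigma^2$ be the variance of its linear part, and let $K$ collect its sub-exponential scales and its interaction. For $0\le t\le c\sigma^2/K$, the probability of a deviation $t$ equals the standard normal tail at $\sqrt{2\mathcal H(t)}$, up to a relative error of optimal order $(K/\sigma)(1+t/\sigma)$. Here $\mathcal H(t)$ is the least relative entropy of a product measure that moves the mean by $t$. No symmetry, differentiability or low-complexity condition is needed. For nondegenerate weakly interacting statistics of $n$ observations, the formula is asymptotically exact up to $o(\sqrt n)$ standard deviations, and correct within a constant factor up to a small multiple of $\sqrt n$. For bounded first and second differences, we also find the exact interaction threshold up to which constant-factor accuracy is guaranteed.

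## 1. Introduction

Concentration inequalities are a standard way to control a complicated statistic $f(X)$ of independent observations $X=(X_1,\dots,X_n)$. The model result is due to McDiarmid (1989). If changing the $k$-th argument moves $f$ by at most $c_k$, then

$$\mathbb P(f(X)-\mathbb Ef>t)\le\exp\Big(-2t^2\Big/\sum_kc_k^2\Big).$$

Kontorovich (2014) and Maurer & Pontil (2021) allow unbounded differences, and Eshima et al. (2026) give a recent one-sided version. Maurer (2019) showed that an average variance can replace the worst-case one when the arguments of $f$ interact weakly. Li & Liu (2023), whose work is our starting point, combine the two directions. In the sub-exponential case they prove

$$\mathbb P(f(X)-\mathbb Ef>t)\le\exp\Big(\frac{-t^2}{4V+(2M+\sqrt2\,I_{\psi_1})t}\Big),\tag{1}$$

where $V$ is an expected variance proxy, $M$ a sub-exponential scale and $I_{\psi_1}$ their interaction functional.

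The aim behind (1) is a tail estimate that reflects the actual distribution of the data. For sums, this aim is fully met by the theorems of Cramér (1938), Petrov (1975) and Bahadur & Rao (1960), which give the tail probability itself. We ask whether weak interaction is enough for such a theorem, and we show that it is. With the notation of Section 2, for $0\le t\le c\sigma^2/K$,

$$\mathbb P(f(X)-\mathbb Ef>t)=\bar\Phi\big(\sqrt{2\mathcal H(t)}\big)\Big[1+O\Big(\frac K\sigma\Big(1+\frac t\sigma\Big)\Big)\Big],\tag{2}$$

where $\bar\Phi$ is the standard normal tail. The sub-exponential assumption is that of (1). Our interaction functional is at most a constant times $I_{\psi_1}$, and can be smaller by a factor of order $n$.

Two lines of earlier work are close to (2).

The first gives precise asymptotics for special structures. These include U-statistics (Borovskikh & Weber, 2003), smooth functions of means (Bolthausen, 1986; Jing & Robinson, 1994), and means falling in convex sets (Einmahl & Kuelbs, 1996). For general nonlinear statistics, Chen & Shao (2007) and Shao & Zhou (2016) compare the tail with an uncorrected Gaussian tail. Even for sums, that comparison generally fails beyond $n^{1/6}$ standard deviations. Liu et al. (2026) give refinements for several dependent models.

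The second is the theory of nonlinear large deviations (Chatterjee & Dembo, 2016; Eldan, 2018; Augeri, 2020; Yan, 2020), from which we take the variational problem defining $\mathcal H$. It approximates the logarithm of the probability, assuming that the gradients of $f$ form a set of low complexity. For strongly log-concave Gibbs measures, Lacker et al. (2024) bound the corresponding error in the free energy by mixed second derivatives.

To our knowledge, (2) is the first result that gives the probability itself, up to the large deviation scale, for general functions under conditions on first and second differences alone.

Section 2 fixes the notation, and Section 3 states the main results. Section 4 treats functions of the sample mean, U-statistics and V-statistics. Section 5 locates the exact threshold in the bounded case and shows that the range in (2) has the right order. Section 6 concludes, and the appendices contain the proofs.

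## 2. Preliminaries

The variables $X_k$ take values in a standard Borel space $\mathcal X$, and $X$ has law $\mu=\mu_1\otimes\dots\otimes\mu_n$. The function $f:\mathcal X^n\to\mathbb R$ and its one-variable sections are assumed integrable. We write $x^{k\to y}$ for $x$ with its $k$-th entry replaced by $y$, and $H(\pi|\nu)$ for relative entropy.

Expectations and norms refer to $\mu$ unless another measure is shown. For $a=1,2$, let $\|Z\|_{\psi_a}=\sup_{p\ge1}p^{-1/a}\|Z\|_p$. These norms are equivalent to those used in (1). The letters $c,C$ and the symbol $O(\cdot)$ involve only absolute constants, unless stated otherwise.

**Definition 2.1.** The centered conditional versions of $f$ (Maurer & Pontil, 2021) and their scale are

$$f_k(y;x)=f(x^{k\to y})-\int f(x^{k\to y'})\,d\mu_k(y'),\qquad M=\max_k\sup_x\|f_k(\cdot\,;x)\|_{\psi_1}.$$

We assume $M<\infty$ throughout. The Doob martingale differences of $f$ are then sub-exponential. So $f$ has an exponential moment, and is integrable under every $\pi$ with $H(\pi|\mu)<\infty$.

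**Definition 2.2.** For $k\ne l$, put

$$f_{kl}(y,z;x)=f_k(y;x^{l\to z})-\int f_k(y;x^{l\to z'})\,d\mu_l(z'),\qquad \xi_l(z;x)=\Big(\sum_{k\ne l}\|f_{kl}(\cdot,z;x)\|_4^2\Big)^{1/2}.$$

The interaction of $f$ is $J=\min(J_1,J_2)$, where

$$J_2=\sup_x\Big(\sum_l\|\xi_l(\cdot\,;x)\|_{\psi_2}^2\Big)^{1/2},\qquad J_1=\sqrt n\,\max_l\sup_x\|\xi_l(\cdot\,;x)\|_{\psi_1}.$$

In either case,

$$\sum_l\|\xi_l(\cdot\,;x)\|_{\psi_1}^2\le J^2\quad\text{for all }x.\tag{3}$$

Sums have $J=0$. Up to equivalence of norms, the functional of Li & Liu (2023) is

$$I_{\psi_1}^2=4\sup_x\sum_l\sup_z\sum_{k\ne l}\|f_k(\cdot\,;x)-f_k(\cdot\,;x^{l\to z})\|_{\psi_1}^2.$$

Hence $J\le J_2\le CI_{\psi_1}$. Unlike $I_{\psi_1}$, the quantity $J$ takes no supremum over $z$.

**Definition 2.3.** For a product measure $\nu$, the linear part $S_\nu$ and the remainder $R_\nu$ of $f$ are given by

$$h_k^\nu(y)=\int f(x^{k\to y})\,d\nu(x)-\mathbb E_\nu f,\qquad S_\nu=\sum_kh_k^\nu(X_k),\qquad R_\nu=f-\mathbb E_\nu f-S_\nu.$$

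Write $h_k=h_k^\mu$ and $\sigma^2=\sum_k\mathbb Eh_k^2$, and assume $\sigma>0$. Let $B$ be the least number with $\sum_k\mathbb E[h_k^2e^{|h_k|/B}]\le2\sigma^2$, and set

$$K=M+B+J.$$

The number $B$ is a Bernstein parameter for the linear part. If all $|h_k|\le b$, then $B\le2b$. In general, $e^u-1\le ue^u$ and Hölder's inequality give

$$B\le CM\sigma^{-2}\sum_k\|h_k\|_4^2\le CMV/\sigma^2,\qquad V=\mathbb E\sum_k\|f_k(\cdot\,;X)\|_{\psi_1}^2.\tag{4}$$

**Definition 2.4.** For $t\ge0$, the mean-field rate is

$$\mathcal H(t)=\inf\big\{H(\pi|\mu):\ \pi\text{ a product measure},\ \mathbb E_\pi f\ge\mathbb Ef+t\big\}.$$

## 3. Main Results

We first give the probability of a deviation, and then describe how the deviation occurs.

### 3.1. The Tail Probability

**Theorem 3.1.** *There are absolute constants $c,C>0$ such that, for every $f$ with $M<\infty$ and $\sigma>0$, and every $0\le t\le c\sigma^2/K$,*

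$$\left|\frac{\mathbb P(f(X)-\mathbb Ef>t)}{\bar\Phi(\sqrt{2\mathcal H(t)})}-1\right|\le C\,\frac K\sigma\Big(1+\frac t\sigma\Big).$$

The lower tail follows by passing to $-f$. Four comments are in order.

(1): The relative error tends to zero if $K=o(\sigma)$ and $t=o(\sigma^2/K)$. If $\sigma/K$ exceeds a large constant and $c$ is small enough, the ratio lies in $[1/2,2]$ on the whole range.

(2): When $V$ is comparable to $\sigma^2$, (4) gives $K\lesssim M+I_{\psi_1}$. Up to a constant factor in $t$, the theorem then covers the whole range in which (1) is sub-Gaussian.

(3): The order of the error is optimal. For a sum of $n$ random signs, $\mathcal H$ is continuous, while the tail jumps at lattice points by a relative amount of order $n^{-1/2}(1+t/\sigma)$. The order of the range is also optimal, by Proposition 5.4.

(4): By the entropy inequality, no Chernoff bound is smaller than $e^{-\mathcal H(t)}$. Bounds obtained by the entropy method alone therefore miss a factor of order $1+t/\sigma$.

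### 3.2. The Tail Event

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the infimum defining $\mathcal H(t)$ is attained at a unique product measure $\nu$. For some $0\le\lambda\le2t/\sigma^2$, it solves*

$$d\nu_k/d\mu_k\ \propto\ \exp(\lambda h_k^\nu),\qquad k=1,\dots,n.\tag{5}$$

*Moreover, $\mathcal H(t)=\frac{t^2}{2\sigma^2}\big(1+O(Kt/\sigma^2)\big)$, and*

$$\mathbb P\big(\{f-\mathbb Ef>t\}\,\triangle\,\{S_\nu>0\}\big)\le C\,\frac K\sigma\Big(1+\frac t\sigma\Big)\,\bar\Phi\big(\sqrt{2\mathcal H(t)}\big).$$

(1): The nonlinear rare event thus agrees, up to the same relative error, with the event that a sum of independent variables is positive. That sum is the linearization of $f$ at $\nu$, and it changes with $t$.

(2): For fixed $\lambda\le c/K$, iterating (5) from $\mu$ converges geometrically, with ratio $O(\lambda J)$ (Lemma A.2).

(3): The proof tilts $\mu$ to $\nu$ and shows that $R_\nu$ is sub-exponential at scale $K$ (Lemma A.3). For bounded differences, estimates of this kind are due to Götze & Sambale (2020). This does not suffice, because $R_\nu$ matters on a thin slab around $S_\nu=0$, whose probability is only about $K/\sigma$. Lemma A.4 transfers exponential moments to such slabs. It is a weighted relative of the randomized concentration inequality of Chen & Shao (2007).

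## 4. Applications

Here the $X_k$ are i.i.d. and $T$ is a symmetric statistic. In the notation of Section 2, suppose that for all $x$,

$$\|T_1(\cdot\,;x)\|_{\psi_1}\le\beta/n,\qquad\big\|z\mapsto\|T_{12}(\cdot,z;x)\|_4\big\|_{\psi_1}\le\beta/n^2.\tag{6}$$

This includes the symmetric statistics with weak interactions in the sense of Maurer & Pontil (2018). Put

$$s^2=n^2\operatorname{Var}\big(\mathbb E[T\mid X_1]\big),\qquad r(u)=\inf\{H(q|\mu_1):\mathbb E_{q^{\otimes n}}T\ge\mathbb ET+u\}.$$

**Theorem 4.1.** *If (6) holds and $s>0$, then for $0\le u\le cs^4/\beta^3$,*

$$\mathbb P(T-\mathbb ET>u)=\bar\Phi\big(\sqrt{2n\,r(u)}\big)\Big[1+O\Big(\frac{\beta^3}{s^3}\Big(\frac1{\sqrt n}+\frac us\Big)\Big)\Big].$$

### 4.1. Functions of the Sample Mean

Let $\mathcal X$ be a separable Banach space, and suppose that $\|X_1\|$ has $\psi_1$-norm at most $b$. Let $T=\phi(n^{-1}\sum_iX_i)$, where $\phi$ is $L_1$-Lipschitz and has an $L_2$-Lipschitz derivative. Then (6) holds with

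$$\beta=2L_1b+10L_2b^2.$$

For the real sample mean, Theorem 4.1 is the Cramér–Petrov theorem. In general, it needs no density, convexity or third derivative.

For $\phi=\sin$ and Gaussian data, the function $nT$ has $J=O(1)$. Its functional $I_{\psi_1}$ is of order $n$, since moving one observation by $n\pi$ reverses the sign of every other conditional version.

### 4.2. U-statistics

Let $T=\binom nm^{-1}\sum_{i_1<\dots<i_m}\varphi(X_{i_1},\dots,X_{i_m})$ with a symmetric kernel. As in Li & Liu (2023), assume $\sup_x\|\varphi_1(\cdot\,;x)\|_{\psi_1}\le b$. Then (6) holds with $\beta=8m^2b$. Neither $s$ nor the rate depends on $n$:

$$r(u)=\inf\Big\{H(q|\mu_1):\int\varphi\,dq^{\otimes m}\ge\mathbb E\varphi+u\Big\}.$$

In particular, if $s>0$, the tail has exact order $n^{-1/2}e^{-nr(u)}$ for every sufficiently small fixed $u>0$. The kernel may be unbounded and of any fixed order.

### 4.3. V-statistics

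Let $T=n^{-m}\sum_{i_1,\dots,i_m}\varphi(X_{i_1},\dots,X_{i_m})$. To control the terms with repeated indices, assume $|\varphi|\le b$. Then (6) holds with $\beta=4m^2b$.

## 5. Refined Results

For bounded differences, the small constant in Theorem 3.1 can be replaced by an exact threshold. Assume that for all arguments and all $k\ne l$,

$$|f(x)-f(x^{k\to y})|\le b,\qquad|f(x)-f(x^{k\to y})-f(x^{l\to z})+f(x^{k\to y,\,l\to z})|\le c_{kl}=c_{lk}.\tag{7}$$

Put $J_\infty^2=\sum_{k\ne l}c_{kl}^2$ and $K_\infty=b+J_\infty$. Then $K\le3K_\infty$.

**Definition 5.1.** The curvature of $f$ is the least $\kappa\ge0$ such that $\mathbb E_\pi R_\nu\le\kappa H(\pi|\nu)$ for all product measures $\pi,\nu$.

**Theorem 5.2.** *Under (7), $\kappa\le J_\infty/4$. If $\lambda\ge0$ and $\lambda\kappa<1$, then $\mathcal F_\lambda(\pi)=\lambda\mathbb E_\pi f-H(\pi|\mu)$ has a unique maximizer $\nu_\lambda$ among product measures, and*

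$$0\le\ln\mathbb Ee^{\lambda f}-\mathcal F_\lambda(\nu_\lambda)\le\frac{\lambda^2J_\infty^2}{16(1-\lambda\kappa)}.$$

Write $t(\lambda)=\mathbb E_{\nu_\lambda}f-\mathbb Ef$.

**Theorem 5.3.** *For $\varepsilon\in(0,1)$ and $A\ge1$ there is $C'=C'(\varepsilon,A)$ with the following property. Assume (7) and $\sigma\ge C'K_\infty$. Let $\lambda\ge0$ satisfy $\lambda\kappa\le1-\varepsilon$ and $\lambda K_\infty\le A$. Then for $0\le t\le t(\lambda)$,*

$$\frac1{C'}\le\frac{\mathbb P(f(X)-\mathbb Ef>t)}{\bar\Phi(\sqrt{2\mathcal H(t)})}\le C'.$$

The curvature condition holds whenever $\lambda J_\infty\le4(1-\varepsilon)$. It is one-sided, and can be much weaker than this.

For example, let $f=-n^{-1}\sum_{i,j}\varphi(x_i,x_j)$ with a positive semidefinite kernel bounded by one. With $\delta_k=\pi_k-\nu_k$, positive semidefiniteness and Pinsker's inequality give

$$\mathbb E_\pi R_\nu=-\frac1n\sum_{k\ne l}\iint\varphi\,d\delta_k\,d\delta_l\le\frac1n\sum_k\iint\varphi\,d\delta_k\,d\delta_k\le\frac2nH(\pi|\nu).$$

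Every fixed $\lambda$ then meets the curvature condition for large $n$.

The restrictions in Theorems 3.1 and 5.3 cannot be dropped.

**Proposition 5.4.** *There are sequences of functions of independent random signs, satisfying (7) with $b\le2$, $J_\infty<4$ and $\sigma^2$ of order $n$, with the following properties for large $n$.*

*(i) For the first sequence, the ratio in Theorem 5.3 at $t=t(1)$ is at least $cn^{1/4}$.*

*(ii) For the second, $\mathbb P(f-\mathbb Ef>t)\ge e^{n/30}e^{-\mathcal H(t)}$ at $t=n/256$.*

By (i), the threshold $\lambda J_\infty=4$ is exact. By (ii), the formula can be wrong by an exponential factor at a large constant multiple of $\sigma^2/K$.

## 6. Conclusion

Under a sub-exponential assumption, weak interaction determines the tail of a general function up to the scale $\sigma^2/K$. The tail is given by a variational problem over product measures, with the same order of error as for sums. We do not treat heavy-tailed conditional versions, for which $\mathcal H$ can vanish identically. At the large deviation scale we obtain the order of the probability, but not a limiting constant.

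## A. Proof of Main Results

We use the following known facts, with $\operatorname{Ent}U=\mathbb E[U\ln U]-\mathbb EU\ln\mathbb EU$. For the first two, see Boucheron et al. (2013).

**(T1)** $\mathbb E_\pi Z\le H(\pi|\nu)+\ln\mathbb E_\nu e^Z$, with equality if $\pi\propto e^Z\nu$.

**(T2)** Under a product measure, $\operatorname{Ent}U\le\mathbb E\sum_k\operatorname{Ent}_kU$, where $\operatorname{Ent}_k$ acts on the $k$-th coordinate. If $\operatorname{Ent}e^{sZ}\le as^2\,\mathbb Ee^{sZ}<\infty$ for $|s|\le s_0$, then $\ln\mathbb Ee^{s(Z-\mathbb EZ)}\le as^2$ for these $s$.

**(T3)** (Maurer & Pontil, 2021, Theorems 3 and 4.) Let $N$ be a function of independent variables with conditional versions $N_l$. Put $v_a=\sup_x\sum_l\|N_l\|_{\psi_a}^2$ and $m=\max_l\sup_x\|N_l\|_{\psi_1}$. Then

$$\mathbb P(N-\mathbb EN>u)\le\min\big\{e^{-u^2/(32ev_2)},\ e^{-u^2/(4e^2v_1+2emu)}\big\}.$$

**(T4)** (Pinelis, 1994.) Martingale differences with values in $L^4$ satisfy $\mathbb E\|\sum_ld_l\|_4^2\le3\sum_l\mathbb E\|d_l\|_4^2$.

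**(T5)** (Berry–Esseen; see Petrov, 1975.) Let $\sum_kY_k$ be a sum of independent centered variables, with variance $v$. Its distribution function is within $Cv^{-3/2}\sum_k\mathbb E|Y_k|^3$ of that of $\mathcal N(0,v)$.

Expanding the exponential also gives $\mathbb Ee^{|Z|/(2em)}\le2$ whenever $\|Z\|_{\psi_1}\le m$.

Let $\mathbb L$ be the Banach space of tuples $g=(g_k)$ of centered functions $g_k\in L^4(\mu_k)$, with $\|g\|^2=\sum_k\|g_k\|_4^2$. The set

$$\mathcal D=\{g\in\mathbb L:\|g_k\|_{\psi_1}\le M\text{ for all }k\}$$

is closed and convex. It contains $G(x)=(f_k(\cdot\,;x))_k$ and all averages of $G$. If $g=\mathbb E_\nu G$, then $h_k^\nu=g_k-\int g_k\,d\nu_k$. In particular, $\mathbb EG=h=(h_k)$.

For product measures $\nu,\pi$ of finite entropy relative to $\mu$, let $\pi^s$ be the product of the measures $(1-s)\nu_k+s\pi_k$. Differentiating in $s$ gives

$$\mathbb E_\pi f-\mathbb E_\nu f=\int_0^1\sum_k\int(\mathbb E_{\pi^s}G)_k\,d(\pi_k-\nu_k)\,ds.\tag{8}$$

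The same computation applies to $G$. Since $\xi_l(z;x)$ is the norm of $G(x^{l\to z})$ minus its $\mu_l$-average, it yields

$$\|\mathbb E_\pi G-\mathbb E_\nu G\|\le\sup_x\sum_l\int\xi_l(z;x)\,d|\pi_l-\nu_l|(z).\tag{9}$$

If the marginals have densities $w_l',w_l$ in $L^2(\mu_l)$, then (3) and Cauchy–Schwarz give

$$\|\mathbb E_\pi G-\mathbb E_\nu G\|\le2J\Big(\sum_l\|w_l'-w_l\|_2^2\Big)^{1/2}.\tag{10}$$

Call a product measure $\nu$ *mild* if $\|d\nu_k/d\mu_k\|_4\le2$ for all $k$.

**Lemma A.1.** *Let $\nu$ be mild, and let $u$ be a function of the $k$-th coordinate with $\|u\|_{\psi_1}\le m$.*

*(i) The $\psi_a$-norm of $u$ under $\nu_k$ is at most $4\|u\|_{\psi_a}$, and $\int u^2d\nu_k\le2\|u\|_4^2$.*

*(ii) For $|s|\le1/(8em)$,*

$$\ln\mathbb E_{\nu_k}e^{s(u-\mathbb E_{\nu_k}u)}\le4s^2\|u\|_4^2,\qquad\operatorname{Ent}_{\nu_k}e^{su}\le4s^2\|u\|_4^2\,\mathbb E_{\nu_k}e^{su}.$$

*(iii) If $\eta=H(\pi_k|\nu_k)\le1$, then $\int|u|\,d|\pi_k-\nu_k|\le Cm\sqrt\eta$.*

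*Proof.* Part (i) follows from Cauchy–Schwarz.

For (ii), Hölder's inequality gives $\mathbb E_{\nu_k}[u^2e^{su}]\le4\|u\|_4^2$. Jensen's inequality gives $\mathbb E_{\nu_k}e^{su}\ge e^{-4m|s|}\ge1/2$. So the second derivative of $s\mapsto\ln\mathbb E_{\nu_k}e^{su}$ is at most $8\|u\|_4^2$, and both bounds follow by integration.

For (iii), multiply $|u|$ by the sign of $d(\pi_k-\nu_k)/d\nu_k$. Apply (T1) and (ii) to the result, with $s=\sqrt\eta/(8em)$. □

### A.1. The Tilted Measure

**Lemma A.2.** *For $0\le\lambda\le c/K$, (5) has a mild solution $\nu=\nu_\lambda$ such that $t(\lambda)=\mathbb E_\nu f-\mathbb Ef$ is continuous in $\lambda$. With $\sigma_\lambda^2=\operatorname{Var}_\nu S_\nu$,*

$$\sigma_\lambda^2=\sigma^2(1+O(\lambda K)),\qquad t(\lambda)=\lambda\sigma^2(1+O(\lambda K)),$$

$$2H(\nu|\mu)=\lambda^2\sigma^2(1+O(\lambda K)),\qquad\sum_k\mathbb E_\nu|h_k^\nu|^3\le CK\sigma^2.$$

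*Proof.* For $g\in\mathcal D$, let $\nu[g]$ have marginal densities $w_k=e^{\lambda g_k}/\mathbb Ee^{\lambda g_k}$. The denominators are at least one, so $\nu[g]$ is mild.

Along a segment in $\mathcal D$ with direction $u$, the derivative of $w_k$ is $\lambda w_k(u_k-\mathbb E[w_ku_k])$. Its $L^2$-norm is at most $6\lambda\|u_k\|_4$. By (10), the map $g\mapsto\mathbb E_{\nu[g]}G$ of $\mathcal D$ into itself is $12\lambda J$-Lipschitz.

This map is a contraction uniformly in $\lambda$, and it is continuous in $\lambda$. It therefore has a unique fixed point $g$, which depends continuously on $\lambda$. The measure $\nu=\nu[g]$ solves (5). Its density is continuous in $L^2$ and $f\in L^2$, so $t(\lambda)$ is continuous.

Put $a=1/(16eK)$ and $W=\sum_k\mathbb E[g_k^2e^{a|g_k|}]<\infty$, and take $\lambda\le a/2$. With $d=g-h$, convexity gives

$$g_k^2e^{a|g_k|}\le2h_k^2e^{2a|h_k|}+2d_k^2e^{2a|d_k|}.$$

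The definition of $B$ and the bound $\|d_k\|_{\psi_1}\le2M$ now imply $W\le4\sigma^2+3\|d\|^2$.

Also $\|w_k-1\|_2\le\|e^{\lambda g_k}-1\|_2$, so $\sum_k\|w_k-1\|_2^2\le\lambda^2W$. By (10), $\|d\|\le2\lambda J\sqrt W$. Combining these bounds,

$$W\le5\sigma^2,\qquad\|g-h\|\le5\lambda J\sigma.$$

Keep $g$ fixed, and let $\Lambda(s)=\sum_k\ln\mathbb Ee^{sg_k}$ for $0\le s\le\lambda$. Under the tilt with parameter $s$, the centered absolute third moments of the $g_k$ sum to at most

$$8\sum_k\mathbb E[|g_k|^3e^{\lambda|g_k|}]\le16W/a\le CK\sigma^2.$$

This proves the third-moment bound and bounds $|\Lambda'''|$. Since $\Lambda''(0)=\sum_k\|g_k\|_2^2=\sigma^2(1+O(\lambda J))$, we get $\Lambda''(s)=\sigma^2(1+O(\lambda K))$ on $[0,\lambda]$.

Now $\sigma_\lambda^2=\Lambda''(\lambda)$ and $H(\nu|\mu)=\int_0^\lambda s\Lambda''(s)\,ds$. Finally, $\Lambda'(\lambda)=\sum_k\mathbb E[g_k(w_k-1)]$, so (8) and (10) give $|t(\lambda)-\Lambda'(\lambda)|\le2J\lambda^2W$. As $\Lambda'(0)=0$, all the estimates follow. □

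### A.2. The Remainder

For a product measure $\nu$, let $\Delta_kU=U-\int U\,d\nu_k$ and $\mathcal L=\sum_k\Delta_k$.

**Lemma A.3.** *Let $\nu$ be mild and $R=R_\nu$. Then:*

*(i) $\ln\mathbb E_\nu e^{sR}\le CK^2s^2$ for $|s|\le c/K$.*

*(ii) $\mathbb E_\nu(\mathcal LR)^2\le CJ^2$.*

*(iii) $\mathbb E_\pi R\le CK\,H(\pi|\nu)$ for every product measure $\pi$ with $H(\pi|\mu)<\infty$.*

*Proof.* (i) Let $g=\mathbb E_\nu G$ and $N(x)=\|G(x)-g\|$. Apply (T4) to each component of the Doob martingale of $G$. With Lemma A.1(i) and (3), this gives

$$\mathbb E_\nu N^2\le3\sum_l\mathbb E_\nu\|\Delta_lG\|^2\le12\sum_l\mathbb E_\nu\,\xi_l(X_l;X)^2\le CJ^2.$$

Next, $|N(x^{l\to z})-N(x^{l\to z'})|\le\xi_l(z;x)+\xi_l(z';x)$. So, under $\nu$, the $l$-th conditional version of $N$ has $\psi_a$-norm at most $8\|\xi_l(\cdot\,;x)\|_{\psi_a}$.

If $J=J_2$, (T3) gives $\nu(N-\mathbb E_\nu N>u)\le e^{-cu^2/J^2}$. If $J=J_1$, it gives the bound $\exp(-cu^2/(J^2+Ju/\sqrt n))$. In that case only $u\le8M\sqrt n$ matters, because $N\le8M\sqrt n$. In both cases there is an absolute $C_1$ with

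$$\mathbb E_\nu e^{N^2/(C_1K^2)}\le2.$$

As a function of $x_k$, the remainder $R$ equals $f_k(\cdot\,;x)-g_k$ up to an additive constant. This function has $\psi_1$-norm at most $2M$. In particular, the martingale decomposition shows that $\mathbb E_\nu e^{sR}<\infty$ for $|s|\le c/M$.

We now use the decoupling step of Maurer (2019) and Li & Liu (2023). By (T2), Lemma A.1(ii) and then (T1),

$$\operatorname{Ent}_\nu e^{sR}\le4s^2\,\mathbb E_\nu[N^2e^{sR}]\le4C_1K^2s^2\big(\operatorname{Ent}_\nu e^{sR}+\ln2\cdot\mathbb E_\nu e^{sR}\big).$$

For $|s|\le c/K$ the entropy on the right can be absorbed. The second part of (T2) proves (i).

(ii) In the Hoeffding decomposition under $\nu$, the remainder has orthogonal components $R_A$ with $|A|\ge2$, and $\mathcal LR_A=|A|R_A$. Since $|A|^2\le2|A|(|A|-1)$,

$$\mathbb E_\nu(\mathcal LR)^2\le2\sum_{k\ne l}\mathbb E_\nu(\Delta_k\Delta_lf)^2.$$

The orthogonal projection $\Delta_k\Delta_l$ takes the same value on $f$ and on $f_{kl}(X_k,X_l;X)$. Using Lemma A.1(i) in $X_k$ and then in $X_l$, we bound the right side by $8\,\mathbb E_\nu\sum_l\|\xi_l(\cdot\,;X)\|_4^2\le128J^2$.

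(iii) Put $\eta=H(\pi|\nu)=\sum_k\eta_k$, where $\eta_k=H(\pi_k|\nu_k)$. If $\eta\ge1$, use (T1) and (i) with $s=c/K$. If $\eta<1$, then (8) gives

$$\mathbb E_\pi R=\int_0^1\sum_k\int u_k^s\,d(\pi_k-\nu_k)\,ds,\qquad u^s=\mathbb E_{\pi^s}G-g.$$

By (9), Lemma A.1(iii) and (3), $\|u^s\|\le CJ\sqrt\eta$. Also $\|u_k^s\|_{\psi_1}\le2M$. So (T1) and Lemma A.1(ii), with parameter $c/K$, give

$$\int u_k^s\,d(\pi_k-\nu_k)\le CK\eta_k+C\|u_k^s\|_4^2/K.$$

Summing over $k$ proves (iii). □

### A.3. Moments on Thin Slabs

In this subsection, expectations and norms refer to an arbitrary product measure $\nu$. Let $X'$ be an independent copy of $X$, and write $U^{(k)}=U(X^{k\to X_k'})$.

**Lemma A.4.** *Let $S=\sum_kY_k(X_k)$ and $L>0$. Put*

$$\delta_k=Y_k(X_k)-Y_k(X_k'),\qquad\bar\delta_k=\delta_k\mathbf 1\{|\delta_k|\le L\},\qquad\tau^2=\sum_k\mathbb E\bar\delta_k^2,$$

*and assume $\tau>0$. Let $p,q>1$ be conjugate exponents. For every nonnegative $U=U(X)\in L^p$ and every interval $I$ of length $L$,*

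$$\mathbb E[U\mathbf 1\{S\in I\}]\le\frac{8L}\tau\Big(\sqrt q\,\|U\|_p+\mathbb E\Gamma(U)\Big),\qquad\Gamma(U)^2=\sum_k(U-U^{(k)})_+^2.$$

*Proof.* Let $\theta$ be continuous, with slope one on the $L$-neighborhood of $I$ and slope zero elsewhere, and with $|\theta|\le3L/2$. Put $Q=\sum_k\bar\delta_k^2$ and $\chi=Q^{-1}\mathbf 1\{Q\ge\tau^2/2\}$.

Exchanging $X_k$ and $X_k'$ preserves $\chi$ and reverses the sign of $\bar\delta_k$. Hence

$$2\,\mathbb E[\chi\bar\delta_k\theta(S)U]=\mathbb E\big[\chi\bar\delta_k(\theta(S)-\theta(S-\delta_k))U\big]+\mathbb E\big[\chi\bar\delta_k\theta(S-\delta_k)(U-U^{(k)})\big].$$

The first term on the right is at least $\mathbb E[\chi\bar\delta_k^2U\mathbf 1\{S\in I\}]$. By the same exchange, the second is at least $-3L\,\mathbb E[\chi|\bar\delta_k|(U-U^{(k)})_+]$. Summing over $k$ and applying Cauchy–Schwarz,

$$\mathbb E\big[U\mathbf 1\{S\in I,\ Q\ge\tau^2/2\}\big]\le\frac{3\sqrt2L}\tau\Big(\mathbb E\Big[U\,\frac{|\sum_k\bar\delta_k|}{\sqrt Q}\Big]+\mathbb E\Gamma(U)\Big),$$

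with $0/0=0$. Given their absolute values, the $\bar\delta_k$ have independent symmetric signs. By Khintchine's inequality, the quotient has $L^q$-norm at most $\sqrt q$.

Finally, $Q$ is a sum of independent variables in $[0,L^2]$ and has mean $\tau^2$. Chernoff's bound and Hölder's inequality give

$$\mathbb E[U\mathbf 1\{Q<\tau^2/2\}]\le\|U\|_p\,e^{-\tau^2/(8qL^2)}\le\sqrt{8q}\,\|U\|_pL/\tau.$$

Adding the two bounds proves the lemma. □

We will apply the lemma to $U=e^{sR}$, for which convexity gives

$$(U-U^{(k)})_+\le U\,(sR-sR^{(k)})_+.\tag{11}$$

### A.4. Proof of Theorems 3.1 and 3.2

By Lemma A.2 and the intermediate value theorem, $t=t(\lambda)$ for some $\lambda\le2t/\sigma^2$. Decreasing $c$ in the theorems makes $\lambda K$ as small as we need. Write $\nu=\nu_\lambda$, $S=S_\nu$, $R=R_\nu$ and $H=H(\nu|\mu)$.

Equation (5) says that $\ln(d\nu/d\mu)=\lambda S+H$. Thus, for events $E$ and for $\pi$ with $H(\pi|\mu)<\infty$,

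$$\mu(E)=e^{-H}\,\mathbb E_\nu[e^{-\lambda S}\mathbf 1_E],\qquad H(\pi|\mu)=H+H(\pi|\nu)+\lambda\mathbb E_\pi S.\tag{12}$$

The tail event is $\{S+R>0\}$.

*Step 1: the minimizer.* Let $\pi$ be a product measure of finite entropy with $\mathbb E_\pi f\ge\mathbb Ef+t$. Then $\mathbb E_\pi S\ge-\mathbb E_\pi R$. By (12) and Lemma A.3(iii),

$$H(\pi|\mu)\ge H+(1-C\lambda K)H(\pi|\nu).$$

So $\nu$ is the unique minimizer and $\mathcal H(t)=H$. Lemma A.2 gives the stated expansion of $\mathcal H(t)$.

*Step 2: the linear event.* Let $\omega(z)=e^{z^2/2}\bar\Phi(z)=\mathbb E[e^{-zZ}\mathbf 1\{Z>0\}]$, with $Z$ standard normal. For $z\ge0$, $\omega(z)$ is comparable to $1/(1+z)$, and $|\omega'(z)|\le C/(1+z)^2$.

The function $u\mapsto e^{-\lambda u}\mathbf 1\{u>0\}$ has total variation at most two. By (T5) and Lemma A.2,

$$\mathbb E_\nu[e^{-\lambda S}\mathbf 1\{S>0\}]=\omega(\lambda\sigma_\lambda)+O(K/\sigma).$$

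Both $\lambda\sigma_\lambda$ and $\sqrt{2H}$ equal $\lambda\sigma(1+O(\lambda K))$. The values of $\omega$ at these two points therefore differ by at most $C\lambda^2K\sigma/(1+\lambda\sigma)^2\le CK/\sigma$. Hence

$$\mu(S>0)=\bar\Phi(\sqrt{2H})+O(e^{-H}K/\sigma).\tag{13}$$

*Step 3: the difference of the two events.* Apply Lemma A.4 to $S$ under $\nu$. Lemma A.2 gives $\tau^2\ge2\sigma_\lambda^2-CK\sigma^2/L$. So $\tau\ge\sigma$ when $L$ is a large enough absolute multiple of $K$.

Fix $s_0=c_0/K$, with $c_0$ an absolute constant such that Lemma A.3(i) holds for $|s|\le2s_0$. For $s=\pm s_0$ and $U=e^{sR}$, we have $\mathbb E_\nu U^2\le C$. Exchangeability gives

$$\sum_k\mathbb E_\nu\big[(U-U^{(k)})_+(sR-sR^{(k)})_+\big]=s\,\mathbb E_\nu[U\mathcal LR].$$

By (11), Cauchy–Schwarz and Lemma A.3(ii),

$$\big(\mathbb E_\nu\Gamma(U)\big)^2\le\mathbb E_\nu U\cdot s\,\mathbb E_\nu[U\mathcal LR]\le C.$$

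Thus, for every interval $I$ of length $L$,

$$\mathbb E_\nu[e^{s_0|R|}\mathbf 1\{S\in I\}]\le CK/\sigma.$$

On $D=\{S+R>0\}\triangle\{S>0\}$ we have $|S|\le|R|$. Taking $\lambda\le s_0/2$, it follows that $e^{-\lambda S}\mathbf 1_D\le e^{s_0|R|}e^{-s_0|S|/2}$. Sum over the intervals $[jL,(j+1)L)$ for $j\in\mathbb Z$, and use (12):

$$\mu(D)\le Ce^{-H}K/\sigma.\tag{14}$$

Finally, $e^{-H}\le C(1+t/\sigma)\bar\Phi(\sqrt{2H})$. So (13) and (14) prove both theorems. □

## B. Proof of Applications

*Proof of Theorem 4.1.* Take $f=nT$, so that $\sigma^2=ns^2$ and $M\le\beta$. By (6) and Minkowski's inequality, $\|\xi_l\|_p\le p\beta/\sqrt n$ for $p\ge2$. Hence $J\le J_1\le2\beta$.

Since $s\le2\beta$, (4) gives $K\le C\beta^3/s^2$. The minimizer in Theorem 3.2 is unique, hence invariant under permutations. It therefore has the form $q^{\otimes n}$, and $\mathcal H(nu)=nr(u)$. Apply Theorem 3.1 with $t=nu$. □

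It remains to verify (6) in the three examples.

*Functions of the sample mean.* The Lipschitz bounds and $\mathbb E\|X_1\|\le b$ give

$$|T_1(y;x)|\le L_1(\|y\|+b)/n,\qquad|T_{12}(y,z;x)|\le L_2(\|y\|+b)(\|z\|+b)/n^2.$$

The variable $\|X_1\|+b$ has $\psi_1$-norm at most $2b$ and $L^4$-norm at most $5b$.

*U-statistics.* The function $T_1$ is $m/n$ times an average of functions $\varphi_1$. Likewise, $T_{12}$ is $m(m-1)/(n(n-1))\le m^2/n^2$ times an average of functions $\varphi_{12}$. For every $z$ and $x$, $\|\varphi_{12}(\cdot,z;x)\|_4\le8b$.

*V-statistics.* At most a fraction $m/n$ of the multi-indices contain a given index, and at most a fraction $m^2/n^2$ contain two given indices. Hence $|T_1|\le2mb/n$ and $|T_{12}|\le4m^2b/n^2$.

## C. Proof of Refined Results

### C.1. Proof of Theorem 5.2

Let $\pi,\nu$ be product measures, and let $d_k$ be the total variation distance between $\pi_k$ and $\nu_k$. The quantity $\mathbb E_\pi R_\nu$ is the first-order Taylor remainder of $s\mapsto\mathbb E_{\pi^s}f$ on $[0,1]$. By (7), the second derivative of this function is at most $\sum_{k\ne l}c_{kl}d_kd_l$. Cauchy–Schwarz and Pinsker's inequality give

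$$\mathbb E_\pi R_\nu\le\tfrac12J_\infty\sum_kd_k^2\le\tfrac14J_\infty H(\pi|\nu).$$

So $\kappa\le J_\infty/4$.

The next lemma extends the curvature bound from product measures to exponential moments. Its proof conditions on one coordinate at a time, in the spirit of the correlation rounding used for Ising models by Jain et al. (2019).

**Lemma C.1.** *Assume (7). For every product measure $\nu$ and every $s\ge0$ with $s\kappa<1$,*

$$\ln\mathbb E_\nu e^{sR_\nu}\le\frac{s^2J_\infty^2}{16(1-s\kappa)}.$$

*Proof.* Let $Y$ have law $\rho\propto e^{sR_\nu}\nu$, and write $F(\pi)=\mathbb E_\pi f$. Let $\pi^{[k]}$ be the product of the conditional laws of $Y_1,\dots,Y_n$ given $Y_1,\dots,Y_k$. Thus $\pi^{[0]}$ is the product of the marginals of $\rho$, and $\pi^{[n]}$ is the point mass at $Y$.

Fix $k$, and put $\pi=\pi^{[k-1]}$, $\pi'=\pi^{[k]}$ and $\eta_k=\sum_{l>k}H(\pi_l'|\pi_l)$. Let $\tilde\pi$ be $\pi'$ with its $k$-th marginal replaced by $\pi_k$. Let $\hat\pi$ be $\pi$ with its $k$-th marginal replaced by the point mass at $Y_k$. Then

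$$F(\pi')-F(\pi)=[F(\hat\pi)-F(\pi)]+[F(\tilde\pi)-F(\pi)]+[F(\pi')-F(\tilde\pi)-F(\hat\pi)+F(\pi)].$$

Given $Y_1,\dots,Y_{k-1}$, the first bracket has mean zero.

The second equals $\mathbb E_{\tilde\pi}S_\pi+\mathbb E_{\tilde\pi}R_\pi$. Its first term has conditional mean zero, because $\pi_l'$ has conditional mean $\pi_l$. Its second term is at most $\kappa\eta_k$.

By (7) and Pinsker's inequality, the third bracket is at most $(\sum_{l>k}c_{kl}^2)^{1/2}(\eta_k/2)^{1/2}$.

The chain rule for mutual information gives

$$\eta:=\sum_k\mathbb E\eta_k=\sum_lI(Y_l;Y_1,\dots,Y_{l-1})=H(\rho|\pi^{[0]}).$$

Summing over $k$, we obtain

$$\mathbb E_\rho f-F(\pi^{[0]})\le\kappa\eta+\tfrac12J_\infty\sqrt\eta.$$

The measures $\rho$ and $\pi^{[0]}$ have the same marginals, so the left side equals $\mathbb E_\rho R_\nu-\mathbb E_{\pi^{[0]}}R_\nu$. Put $\eta'=H(\rho|\nu)=\eta+H(\pi^{[0]}|\nu)$. Using the definition of $\kappa$ once more gives $\mathbb E_\rho R_\nu\le\kappa\eta'+\frac12J_\infty\sqrt{\eta'}$. By the equality case of (T1),

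$$\ln\mathbb E_\nu e^{sR_\nu}=s\,\mathbb E_\rho R_\nu-\eta'\le\tfrac12sJ_\infty\sqrt{\eta'}-(1-s\kappa)\eta'.$$

Maximizing over $\eta'\ge0$ proves the lemma. □

We return to Theorem 5.2. Since $f$ is bounded, a maximizing sequence for $\mathcal F_\lambda$ has bounded entropy. Its densities are uniformly integrable, so a subsequence converges weakly in $L^1(\mu)$. Testing on rectangles shows that the limit is a product measure $\nu$. It is a maximizer by lower semicontinuity of entropy.

Optimizing one marginal at a time shows that $\nu$ solves (5). For any solution of (5), identity (12) gives

$$\mathcal F_\lambda(\pi)=\mathcal F_\lambda(\nu)+\lambda\mathbb E_\pi R_\nu-H(\pi|\nu)\le\mathcal F_\lambda(\nu)-(1-\lambda\kappa)H(\pi|\nu).\tag{15}$$

This proves uniqueness. Also $\mathbb Ee^{\lambda f}=e^{\mathcal F_\lambda(\nu)}\,\mathbb E_\nu e^{\lambda R_\nu}$. Jensen's inequality and Lemma C.1 complete the proof. □

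### C.2. Proof of Theorem 5.3

In this proof, $C'$ denotes constants depending only on $\varepsilon$ and $A$, and $L=K_\infty$.

By (15), $(1-\lambda\kappa)H(\nu_{\lambda'}|\nu_\lambda)\le nb|\lambda-\lambda'|$. So $t(\cdot)$ is continuous, and it suffices to treat $t=t(\lambda)$ for each admissible $\lambda$. We use the notation $\nu,S,R,H,\sigma_\lambda$ of Appendix A. Since $\nu$ maximizes $\mathcal F_\lambda$, we have $\mathcal H(t)=H$.

Each $h_k^\nu$ has oscillation at most $b$. Its tilts of $\mu_k$ with parameters in $[0,\lambda]$ therefore have densities in $[e^{-A},e^A]$. The formula $H=\int_0^\lambda s\Lambda''(s)\,ds$ gives

$$e^{-2A}\lambda^2\sigma_\lambda^2\le2H\le e^{2A}\lambda^2\sigma_\lambda^2.$$

The oscillation of $h_k^\nu-h_k$ is at most $\sum_{l\ne k}c_{kl}\sqrt{H(\nu_l|\mu_l)/2}$. Hence

$$\sigma\le e^{A/2}\sigma_\lambda+J_\infty\sqrt{H/2}\le C'\sigma_\lambda.$$

We may thus assume $\sigma_\lambda\ge C_2L$, for an absolute constant $C_2\ge1$ chosen below. By (12), it remains to show that

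$$P:=\mathbb E_\nu[e^{-\lambda S}\mathbf 1\{S+R>0\}]$$

is comparable to $1/(1+\lambda\sigma_\lambda)$.

Given $X_k$ and $X_k'$, the difference $R-R^{(k)}$ is centered under $\nu$ and has bounded differences $c_{kl}$. McDiarmid's and Minkowski's inequalities therefore bound the $L^q(\nu)$-norm of $(\sum_k(R-R^{(k)})^2)^{1/2}$ by $C\sqrt q\,J_\infty$, for $q\ge2$. Here $\tau^2=2\sigma_\lambda^2$. Lemma A.4 and (11) give, for intervals $I$ of length $L$,

$$\mathbb E_\nu[e^{sR}\mathbf 1\{S\in I\}]\le C\sqrt q\,(1+|s|L)\,\frac L{\sigma_\lambda}\,\big(\mathbb E_\nu e^{psR}\big)^{1/p}.\tag{16}$$

*Upper bound.* By (T5), the event $S>0$ contributes at most $\omega(\lambda\sigma_\lambda)+CL/\sigma_\lambda$ to $P$.

For the rest, choose $s=\lambda+\varepsilon/L$ and $ps=\lambda+2\varepsilon/L$. Then $ps\kappa\le1-\varepsilon/2$ and $2\le q\le2+A/\varepsilon$. By Lemma C.1, the right side of (16) is at most $C'L/\sigma_\lambda$.

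On $\{S\le0<S+R\}$ we have $e^{-\lambda S}\le e^{sR}e^{-\varepsilon|S|/L}$. Summing over intervals bounds the contribution of this event by $C'L/\sigma_\lambda$. The upper bound follows, since $L/\sigma_\lambda\le(1+A)/(1+\lambda\sigma_\lambda)$.

*Lower bound.* Put $a=C_2L$ and $\ell=\max\{a,\min(\sigma_\lambda,1/\lambda)\}$, so that $a+\ell\le2\sigma_\lambda$. For $C_2$ large, (T5) gives

$$\nu(a<S\le a+\ell)\ge c\ell/\sigma_\lambda.$$

Apply (16) with $s=-1/L$ and $p=2$. Lemma C.1 applies to $-f$, whose curvature is at most $L/4$. We obtain

$$\nu(a<S\le a+\ell,\ R<-a)\le Ce^{-C_2}\ell/\sigma_\lambda.$$

For $C_2$ large, this is at most half of the previous bound. Therefore

$$P\ge\frac{c\,\ell}{2\sigma_\lambda}\,e^{-\lambda(a+\ell)}\ge\frac{c\,e^{-2C_2A-1}}{2(1+\lambda\sigma_\lambda)}.\qquad\square$$

### C.3. Proof of Proposition 5.4

(i) We add a critical Curie–Weiss term to a sum. On $2n$ random signs, let

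$$f(x,y)=\sum_{k\le n}y_k+\frac1n\sum_{k<l\le n}x_kx_l.$$

Then $b=2$, $J_\infty=4\sqrt{1-1/n}$ and $\sigma^2=n$.

For $\lambda=1$, consider the measure that leaves $x$ uniform and tilts each $y_k$ by $e^{y_k}$. It solves (5), so it equals $\nu_1$ by (15). Its entropy $H$ is of order $n$. Under this measure, $S=\sum_k(y_k-\tanh1)$ is independent of $R=(Z^2-1)/2$, where $Z=n^{-1/2}\sum_kx_k$.

For $|r|\le\sqrt n$, the local limit theorem gives $\nu_1(-r<S\le2-r)\ge cn^{-1/2}$. By Stirling's formula, each possible value $z$ of $Z$ with $|z|\le n^{1/4}$ has probability at least $cn^{-1/2}e^{-z^2/2}$. There are at least $cn^{3/4}$ such values. By (12),

$$\mathbb P(f-\mathbb Ef>t(1))\ge ce^{-H}n^{-1/2}\,\mathbb E\big[e^R\mathbf 1\{|Z|\le n^{1/4}\}\big]\ge ce^{-H}n^{-1/4}.$$

Since $\bar\Phi(\sqrt{2H})\le Ce^{-H}n^{-1/2}$, part (i) follows.

(ii) Let $D(u)=\ln2+u\ln u+(1-u)\ln(1-u)$. For fixed $u<1/2$, a Hamming ball of radius $un$ in $\{-1,1\}^n$ has measure $e^{-nD(u)+o(n)}$. Since $D(1/3)>1/20$, a greedy choice gives a set $\mathcal C$ of $\lceil e^{n/20}\rceil$ points at mutual distance at least $n/3$.

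With $d$ the Hamming distance and $\psi(u)=(1/8-u)_+^2$, define

$$f_0(x)=n\sum_{v\in\mathcal C}\psi\big(d(x,v)/n\big),\qquad f=f_0+\gamma\sum_kx_k.$$

To choose $\gamma$, fix $0<u_-<1/16<u_+<1/8$ with $D(u_-)-D(u_+)\le1/100$. Then take $\gamma\in(0,1/4)$ such that

$$\psi(u_+)+2\gamma<1/256<\psi(u_-)-2\gamma.$$

For large $n$, at most one term of $f_0$ is nonzero within distance two of any point. So (7) holds with $b=1$ and $c_{kl}=2/n$. Since $D(1/8)>1/20$, the norm $\|f_0\|_2$ is exponentially small. Hence $0\le\mathbb Ef=o(1)$ and $\sigma^2=(1+o(1))\gamma^2n$.

Let $t=n/256$. The tail event contains the disjoint balls of radius $u_-n$ around the points of $\mathcal C$. Its probability is therefore at least $\exp(n/20-nD(u_-)-o(n))$.

Now let $\pi$ be a product measure with $\mathbb E_\pi f\ge\mathbb Ef+t$. By McDiarmid's inequality, $f_0>t-2\gamma n$ with $\pi$-probability $1-o(1)$, uniformly in $\pi$. So the balls of radius $u_+n$ around the points of $\mathcal C$ carry mass $1-o(1)$.

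These balls are at least $n/12$ apart. By McDiarmid's inequality for the distance function, if one of two sets this far apart has mass at least $1/4$, then the other has mass $o(1)$.

If every ball had mass below $1/4$, we could split the balls into two groups, each of mass at least $1/4$. This is impossible. So one ball has mass at least $1/4$, and hence mass $1-o(1)$.

The data processing inequality now gives $H(\pi|\mu)\ge nD(u_+)-o(n)$. The same lower bound holds for $\mathcal H(t)$. Since $1/20-1/100>1/30$, part (ii) follows. □
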